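# Bullwhip Effect of Supply Trees without Returns: Explosive, Self-Sustained and Damped Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models of the bullwhip effect allow negative orders. With identical firms and identically distributed stationary markets, they predict a layer-wise effect that does not depend on network structure. We analyze the moving-average order-up-to policy when negative orders are forbidden. We consider layered trees with a common forecast window, bounded lead times, and at least two customers per firm, each with a sales share bounded below. Markets are independent. Their demand is a linear process censored at zero, such as a Gaussian ARMA process, whose innovations are smooth, unbounded above and of tail index $\alpha\in(2,\infty]$.

Two explicit indices of customer concentration separate three regimes. If all firms lie uniformly in one regime, the coefficient of variation of orders (i) becomes exponentially large along a sequence of layers, (ii) stays bounded but does not tend to zero, or (iii) decays exponentially. In regime (ii), total market demand becomes constant while upstream volatility recurs at a level that does not shrink with the market noise. For identical firms we obtain the exact upper growth rate in every regime. We also show that adding links can turn bounded volatility into exponential growth, although the linear model sees no difference.

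## 1. Introduction

Two forces act on demand as it moves up a supply network. Each firm amplifies the fluctuations it receives, which is the bullwhip effect (BWE). Each supplier also pools the orders of several customers, which averages fluctuations out. How volatile upstream firms are depends on the balance of the two.

Yü, Cai and Gao (2022) studied networks of order-up-to firms with lead time $L$ and moving-average window $P$. They found that the layer-wise BWE approaches the peak gain $1+2L/P$ of a single firm. They also found that it is independent of the structure when all markets follow the same stationary process. Like most analytical work, their model permits negative orders. This assumption matters most when amplification beats pooling, because the standard deviation of orders then outgrows the mean and the model relies on large returns. Two questions follow. What happens upstream when goods cannot be sent back? Which features of the network and of market demand decide the outcome?

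We answer these questions for supply trees under Assumptions T and D of Section 3.2. Let $w_v$ be the vector of shares of the sales of firm $v$ that go to its customers, and let $\alpha$ be the tail index of market demand. The outcome is governed by

$$
A_v=\Big(1+\frac{L_v}{P}\Big)\|w_v\|_\alpha,\qquad B_v=\Big(1+\frac{2L_v}{P}\Big)\|w_v\|_2 . \tag{1}
$$

We always have $A_v<B_v$. The quantity $\|w_v\|_2^2$ is the Herfindahl index of the customer base. For Gaussian innovations $\alpha=\infty$, and $\|w_v\|_\alpha$ is the share of the largest customer.

This paper makes four contributions.

**First**, our main result (Proposition 2) establishes three regimes for trees whose firms may have different lead times and shares. When the inequalities hold uniformly over the firms, relative volatility is explosive if $A_v>1$, self-sustained if $A_v<1<B_v$, and damped if $B_v<1$. In the self-sustained regime it is bounded and keeps returning to a fixed positive level, however small the market noise is. The linear model has no such regime.

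**Second**, for identical firms we compute the upper growth rate exactly (Proposition 3). With $k\ge2$ equal customers per firm and Gaussian innovations, the layer-wise BWEs $\Phi_l$ satisfy

$$
\limsup_{n\to\infty}(\Phi_1\cdots\Phi_n)^{1/n}=\operatorname{median}\Big\{\sqrt{1+L/P},\ \sqrt k,\ 1+2L/P\Big\}.
$$

In the middle range, the structure alone sets the rate.

**Third**, we show that link density matters (Proposition 4). A tree can have bounded volatility while the fully connected network with the same layers is explosive.

**Fourth**, we extend frequency domain analysis to this nonlinear system (Proposition 1). If firms skip orders rarely enough, the skipped orders lower the exponential rate of amplification only slightly. This is the main step in proving that volatility sustains itself.

Section 2 reviews related work. Section 3 contains the model, the results and their proofs. Section 4 evaluates the thresholds in examples, and Section 5 concludes.

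## 2. Literature Review

Analytical work on the BWE follows two main lines. The statistical line computes order variances in the time domain (Lee et al., 1997; Chen et al., 2000) and was extended to arborescent chains by Sodhi and Tang (2011). The control-theoretic line uses transfer functions (Dejonckheere et al., 2003; Ouyang and Daganzo, 2006) and was extended to networks by Ouyang and Li (2010) and Yü et al. (2022). Both rely on linear dynamics. So do the recent exponential lower bound that Long et al. (2026) prove for their linear benchmark and the network covariance formulas of Sanabria (2026).

Forbidden returns have mostly been studied for one echelon or by simulation. Wang et al. (2012) analyze the stability of a single constrained inventory system, and Chatfield and Pritchard (2013) simulate serial chains. The closest study to ours is Dominguez et al. (2015). Their simulations show that the effect of returns depends strongly on whether the network is serial or divergent. We prove such an interaction and locate its thresholds. Empirically, Osadchiy et al. (2021) observe that most firms amplify variability, yet the variability faced by upstream suppliers does not grow commensurately. They attribute this to the management of the customer base. Our middle regime gives another mechanism that bounds upstream volatility.

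Economists have asked a related question: why do independent shocks fail to average out? Gabaix (2011) and Acemoglu et al. (2012) point to dominant firms or sectors. Bak et al. (1993) use lumpy production in a layered economy, and Bonart et al. (2014) use a dynamical instability. Our model has no dominant market, no batching and no feedback between firms.

Several of our tools are classical. The stationary solution is that of Loynes (1962). Lemma 2 is a moment recursion of the type used for multiplicative cascades (Kahane and Peyrière, 1976). Lemma 3 uses the echelon inventory of Clark and Scarf (1960). Within one period, orders obey a recursion of the form studied by Derrida and Retaux (2014), except that our thresholds are generated by the past of the system. The condition $B_v=1$ has the form of the threshold of Kesten and Stigum (1966). Proposition 1 combines a Cramér–Rao argument with the two-constants theorem of complex analysis.

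## 3. Methodology

### 3.1 Inventory Control Policy

Markets form layer 0. The customers of a firm in layer $l\ge1$ lie in layer $l-1$. A node with several suppliers divides its order among them in fixed proportions.

| Notation | Meaning |
|---|---|
| $u,v$; $i$ | Nodes; a market |
| $l(v)$ | Layer of $v$ |
| $u\preceq v$ | $u$ is $v$ or lies downstream of $v$ |
| $d_v,\ y_v,\ X_v$ | Demand, order and excess inventory |
| $a_v,\ \beta_v,\ \gamma_v$ | $L_v/P$, $\ 1+a_v$, $\ 1+2a_v$ |
| $w_{vu}$ | Share of the mean sales of $v$ that goes to customer $u$ |
| $\pi_{vu}$ | Product of the shares on the path from $v$ to $u$, with $\pi_{vv}=1$ |
| $\sigma_v$ | $\lVert w_v\rVert_2$ |
| $\alpha'$ | $\alpha/(\alpha-1)$, equal to 1 if $\alpha=\infty$ |

Let $W_v(t)=d_v(t)+\dots+d_v(t-P+1)$. The inventory position $x_v$ and the order $o_v$ follow

$$
x_v(t+1)=x_v(t)+o_v(t)-d_v(t),\qquad o_v(t)=\big[a_vW_v(t-1)-x_v(t)\big]^+ .
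$$

Without the positive part, this is the model of Yü et al. (2022).

Put $y_v(t)=o_v(t+1)$, and let $X_v(t)=x_v(t+1)+o_v(t+1)-a_vW_v(t)\ge0$ be the inventory held above the target. Then

$$
\begin{aligned}
\xi_v(t)&=\beta_vd_v(t)-a_vd_v(t-P),\\
y_v(t)&=[\xi_v(t)-X_v(t-1)]^+,\\
X_v(t)&=X_v(t-1)+y_v(t)-\xi_v(t).
\end{aligned}\tag{2}
$$

We advance the clock by one period in each layer, so that the suppliers of $u$ face $y_u(t)$ in period $t$. Equations (2) are positively homogeneous, and Lemma 1 shows that they conserve mean flow. We may therefore divide every flow by its mean, which gives

$$
d_v(t)=\sum_u w_{vu}\,y_u(t),\qquad \sum_u w_{vu}=1 .
$$

**Lemma 1.** *Suppose that $d_v\ge0$ is stationary and ergodic, with mean 1 and finite variance. Then (2) has a unique stationary solution, and*

$$
0\le y_v(t)\le\beta_vd_v(t),\qquad \mathbb E y_v=1,\qquad \operatorname{var}(y_v)\le\gamma_v^2\operatorname{var}(d_v).
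$$

*Proof.* We have $X_v(t)=[X_v(t-1)-\xi_v(t)]^+$ and $\mathbb E\xi_v=1>0$. By Loynes (1962), the unique finite stationary solution is

$$
X_v(t)=\sup_{s\le t}\Big(-\sum_{r=s+1}^t\xi_v(r)\Big). \tag{3}
$$

Clearly $y_v\le\xi_v^+\le\beta_vd_v$. The variable $y_v-\xi_v$ is an integrable increment of a stationary sequence, so its mean is zero. Since $y_v^2\le\xi_v^2$ and the means agree, $\operatorname{var}(y_v)\le\operatorname{var}(\xi_v)\le(\beta_v+a_v)^2\operatorname{var}(d_v)$. ∎

We apply Lemma 1 layer by layer and always use the stationary solution.

### 3.2 Metric for the Bullwhip Effect

Following Yü et al. (2022), the layer-wise BWE $\Phi_l$ is the standard deviation of all orders placed by layer $l$ divided by that of all orders it receives. For a single node we use the coefficient of variation and the probability of ordering nothing:

$$
\mathrm{CV}_v=\sqrt{\operatorname{var}(y_v)},\qquad z_v=\mathbb P(y_v(0)=0)\le \mathrm{CV}_v^2 .
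$$

**Assumption T (structure).** The network downstream of each firm is a tree. Every firm has at least two customers, and every share is at least $w_0>0$. Lead times satisfy $1\le L_v\le L_0$. All firms use the same window $P$.

**Assumption D (demand).** The demand of market $i$, divided by its mean, is

$$
y_i(t)=\Big[\mu+\sum_{j\ge0}\varphi_j\,\epsilon_i(t-j)\Big]^+,\qquad \varphi_0=1,\qquad \bar\varphi:=\sum_j|\varphi_j|<\infty .
$$

The $\epsilon_i(t)$ are independent copies of a centered variable $\epsilon$ with the following two properties.

1. It has an absolutely continuous density $f$ with finite Fisher information $\mathcal I=\int (f')^2/f$.
2. It has tail index $\alpha\in(2,\infty]$. This means that $\mathbb P(\epsilon>x)>0$ for all $x$, that $\mathbb E|\epsilon|^p<\infty$ for $0<p<\alpha$, and, if $\alpha<\infty$, that $\log\mathbb P(\epsilon>x)/\log x\to-\alpha$.

Assumption D covers stationary causal ARMA demand censored at zero, with Gaussian innovations ($\alpha=\infty$) or Student innovations with $\alpha$ degrees of freedom. Both assumptions are in force from now on, except that Proposition 4 drops the tree condition. Under them, distinct nodes in one layer below a given firm are independent. We write $\mathrm{CV}_0$ for the coefficient of variation of a market.

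### 3.3 Frequency Domain Analysis

With returns, firm $v$ has transfer function $F_v(q)=\beta_v-a_vq^P$ in the delay variable $q$. Its peak gain is $\gamma_v$, attained at $q=e^{\mathrm i\pi/P}$.

Without returns, one might linearize when skipped orders are rare. However, an order in layer $n$ depends on exponentially many firms, so even rare skipped orders affect it many times. We must rule out that their combined effect cancels the linear response. To do so, we bound the mean response from above near a ray from $0$ towards the peak, and from below at $q=0$, where all terms are nonnegative. Analyticity then carries the lower bound along the ray.

**Proposition 1.** *Let $0<B'<B$. There exist $z_0>0$ and $C_0$, depending only on $B,B',w_0,L_0,P$, and $c>0$, depending also on the demand, with the following property. Let $v$ lie in layer $n$, and let $1\le m\le n$. Suppose that $B_u\ge B$ for all firms $u\preceq v$, and that $z_u\le z_0$ for those with $l(u)\ge m$. Then*

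$$
\mathrm{CV}_v\ge c\,e^{-C_0m}(B')^n .
$$

*Proof.* **Step 1: the domain.** Choose $r_0<r_1<1$ with $\theta:=r_0^PB>B'$, and let

$$
\mathcal S=\{re^{\mathrm i\pi/P}: r_0\le r\le (r_0+r_1)/2\}.
$$

On $\mathcal S$ we have $F_u(q)\ge r_0^P\gamma_u$, and hence $\sigma_uF_u(q)\ge\theta$.

Put $\varrho=(1-w_0^2)^{1/2}<1$ and $\Gamma_u(q)=\beta_u+a_u|q|^P$. On the segment from $0$ to the far end of $\mathcal S$ we have $\Gamma_u=F_u$. This segment therefore has a convex open neighborhood $\Omega\subset\{|q|<r_1\}$ on which

$$
\Gamma_u(q)\le\varrho^{-1/2}|F_u(q)|\quad\text{for every lead time in }[1,L_0]. \tag{4}
$$

The two-constants theorem (Ransford, 1995, Section 4.3), applied to $\Omega\setminus\mathcal S$, gives a number $\nu\in(0,1)$ such that every bounded analytic function $h$ on $\Omega$ satisfies

$$
|h(0)|\le\big(\max_{\mathcal S}|h|\big)^{\nu}\big(\sup_\Omega|h|\big)^{1-\nu}. \tag{5}
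$$

Fix $\eta\in(0,1/2)$ so small that

$$
\theta\Big(\frac{1-2\eta}{1+\eta}\Big)^{1/\nu}\ge B'. \tag{6}
$$

**Step 2: the response process.** Fix all innovations except $\epsilon_i(s)$. Running (2) forward from period $s-1$ shows that each later order is a continuous piecewise linear function of $\epsilon_i(s)$. Define the cumulative derivative

$$
Y_u^{i,s}(t)=\sum_{r=s}^t\frac{\partial y_u(r)}{\partial\epsilon_i(s)},
$$

which is zero for $t<s$. Define $\Xi_u^{i,s}(t)$ in the same way from $\xi_u$. By (2), the derivative of $X_u(t)$ is $Y_u^{i,s}(t)-\Xi_u^{i,s}(t)$.

For Lipschitz $g$ we have $(g^+)'=g'\mathbf 1\{g>0\}$ almost everywhere. Since $\epsilon$ has a density, it follows that almost surely $Y_u^{i,s}(t)=\Xi_u^{i,s}(t)$ if $y_u(t)>0$, and $Y_u^{i,s}(t)=Y_u^{i,s}(t-1)$ otherwise.

Let $R=R_u(t)=\min\{r\ge0:y_u(t-r)>0\}$, which is finite by ergodicity. Then

$$
Y_u^{i,s}(t)=\sum_{u'}w_{uu'}\big[\beta_uY_{u'}^{i,s}(t-R)-a_uY_{u'}^{i,s}(t-R-P)\big]. \tag{7}
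$$

For markets, $|Y_i^{i,s}(t)|\le\bar\varphi$. Thus in each layer the derivatives have a deterministic bound.

Set $\kappa_{ii}=1$. For a customer $u'$ of $u$ and a market $i\preceq u'$, set

$$
\kappa_{ui}=\frac{w_{uu'}}{\sigma_u^2F_u(q)}\,\kappa_{u'i}.
$$

For $q\in\Omega$, with the convention $0^0=1$, define

$$
\zeta_u(t)=\sum_{i\preceq u}\kappa_{ui}\sum_{s\le t}q^{t-s}\,Y_u^{i,s}(t).
$$

This process is stationary in $t$ and analytic in $q$. It depends only on the markets below $u$.

Put $\hat w_{uu'}=w_{uu'}^2/\sigma_u^2$. These weights sum to one and are at least $w_0^2$. There are at least two of them, so $\sum_{u'}\hat w_{uu'}^2\le\varrho^2$. Equation (7) becomes

$$
\zeta_u(t)=\frac{q^R}{F_u(q)}\sum_{u'}\hat w_{uu'}\big[\beta_u\zeta_{u'}(t-R)-a_uq^P\zeta_{u'}(t-R-P)\big]. \tag{8}
$$

By (4) and induction,

$$
|\zeta_u(t)|\le\frac{\bar\varphi}{1-r_1}\,\varrho^{-l(u)/2}. \tag{9}
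$$

Hence $h(q)=\mathbb E\zeta_v(0)$ is bounded and analytic on $\Omega$.

**Step 3: the response bounds the variance.** The score $\chi=-f'/f$ satisfies $\mathbb E\chi(\epsilon)=0$ and $\mathbb E\chi(\epsilon)^2=\mathcal I$. Integration by parts gives $\mathbb Eg'(\epsilon)=\mathbb E[\chi(\epsilon)g(\epsilon)]$ for Lipschitz $g$. By stationarity,

$$
(1-q)h(q)=\sum_{t\ge0}q^t\,\mathbb E\Big[(y_v(t)-1)\sum_i\kappa_{vi}\,\chi(\epsilon_i(0))\Big].
$$

On $\mathcal S$ we have $\sum_i|\kappa_{vi}|^2\le\theta^{-2n}$, because each firm contributes the factor $(\sigma_u|F_u|)^{-2}\le\theta^{-2}$. The scores of different markets are independent, so the Cauchy–Schwarz inequality gives

$$
\mathrm{CV}_v\ge(1-r_1)^2\,\mathcal I^{-1/2}\,\theta^n\max_{\mathcal S}|h| . \tag{10}
$$

**Step 4: an upper bound on $\Omega$.** Let $K_0=(1-r_1^2)^{-1/2}$. Choose first a large integer $N$, and then a small $z_0\le\eta$, such that $\delta:=N(N+1)w_0^{-N}z_0$ satisfies

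$$
3K_0\varrho^{N/2}+2K_0\varrho^{-N/2}\sqrt\delta\le\eta,\qquad \varrho^{2N}\eta^{-2}+\delta\le\eta . \tag{11}
$$

Increasing $m$ by less than $N$, we may assume that $N$ divides $n-m$.

Fix a firm $v'\preceq v$ in layer $l+N$, where $l\ge m$. Let $u$ range over the nodes of layer $l$ below $v'$. Let $\hat\pi_u$ be the product of the weights $\hat w$ on the path from $v'$ to $u$. Then

$$
\sum_u\hat\pi_u=1,\qquad \sum_u\hat\pi_u^2\le\varrho^{2N}.
$$

Let $\mathcal E$ be the event that some firm $u'\preceq v'$ with $l(u')>l$ orders nothing in one of the periods $0,-P,\dots,-NP$. There are at most $Nw_0^{-N}$ such firms, so $\mathbb P(\mathcal E)\le\delta$.

Let $e_{uj}$ be the coefficient of $x^j$ in

$$
\prod_{u'}\frac{\beta_{u'}-a_{u'}q^Px}{F_{u'}(q)},
$$

where the product is over the $N$ firms above $u$ on the path to $v'$. Setting $x=1$ gives $\sum_je_{uj}=1$. All terms contributing to one coefficient have the same argument. Therefore $|e_{uj}|$ is the corresponding coefficient of $\prod_{u'}(\beta_{u'}+a_{u'}|q|^Px)/|F_{u'}(q)|$, and (4) gives $\sum_j|e_{uj}|\le\varrho^{-N/2}$.

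Outside $\mathcal E$, we can iterate (8) with $R=0$ and obtain

$$
\zeta_{v'}(0)=\zeta^{\rm lin}:=\sum_u\hat\pi_u\sum_je_{uj}\,\zeta_u(-jP).
$$

To treat $\mathcal E$, put $\zeta_u^*(t)=\sup_{s\ge0}|q|^s|\zeta_u(t-s)|$. Bounding the supremum of the squares by their sum gives $\|\zeta_u^*(t)\|_{L^2}\le K_0\|\zeta_u(0)\|_{L^2}$. Whatever the value of $R$, equation (8) implies for every firm $u'$ that

$$
\zeta_{u'}^*(t)\le\frac1{|F_{u'}(q)|}\sum_{u''}\hat w_{u'u''}\big[\beta_{u'}\zeta^*_{u''}(t)+a_{u'}|q|^P\zeta^*_{u''}(t-P)\big].
$$

Consequently, both $|\zeta_{v'}(0)|$ and $|\zeta^{\rm lin}|$ are at most

$$
G:=\sum_u\hat\pi_u\sum_j|e_{uj}|\,\zeta_u^*(-jP).
$$

Let $M_l$ be the largest value of $\|\zeta_u(0)\|_{L^2}$ over the nodes of layer $l$ below $v$. Terms belonging to different $u$ are independent, so

$$
\mathbb EG\le K_0\varrho^{-N/2}M_l,\qquad \|G-\mathbb EG\|_{L^2}\le K_0\varrho^{N/2}M_l,\qquad \|\zeta^{\rm lin}\|_{L^2}\le(1+\varrho^{N/2})M_l .
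$$

Together with (11), these bounds yield

$$
\begin{aligned}
\|\zeta_{v'}(0)\|_{L^2}&\le\|\zeta^{\rm lin}\|_{L^2}+2\|G\mathbf 1_{\mathcal E}\|_{L^2}\\
&\le\|\zeta^{\rm lin}\|_{L^2}+2\sqrt\delta\,\mathbb EG+2\|G-\mathbb EG\|_{L^2}\le(1+\eta)M_l .
\end{aligned}
$$

Starting from (9) in layer $m$, we conclude that

$$
\sup_\Omega|h|\le\frac{\bar\varphi}{1-r_1}\,\varrho^{-m/2}(1+\eta)^n . \tag{12}
$$

**Step 5: a lower bound at $q=0$.** At $q=0$, the definition of $\zeta_i$ and equation (8) read

$$
\zeta_i(0)=\mathbf 1\{y_i(0)>0\},\qquad \zeta_u(0)=\mathbf 1\{y_u(0)>0\}\sum_{u'}\hat w_{uu'}\zeta_{u'}(0).
$$

By Lemma 1, a firm with a positive order has a customer with a positive order. Thus every $u$ in layer $m$ satisfies

$$
\mathbb P\big(\zeta_u(0)\ge w_0^{2m}\big)\ge1-z_u\ge1-\eta .
$$

Suppose that $\mathbb P(\zeta_u(0)\ge b)\ge1-\eta$ for all $u\preceq v$ in layer $l$. Take $v'$ as in Step 4. Outside $\mathcal E$,

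$$
\zeta_{v'}(0)\ge b\sum_u\hat\pi_u\mathbf 1\{\zeta_u(0)\ge b\}.
$$

The sum has mean at least $1-\eta$ and variance at most $\varrho^{2N}$. Chebyshev's inequality and (11) give $\mathbb P(\zeta_{v'}(0)\ge(1-2\eta)b)\ge1-\eta$. By induction,

$$
h(0)\ge\tfrac12\,w_0^{2m}(1-2\eta)^n . \tag{13}
$$

**Step 6: conclusion.** The right side of (12) is at least 1. Hence (5), (12) and (13) imply

$$
\max_{\mathcal S}|h|\ge\Big[\frac{1-r_1}{2\bar\varphi}\,\big(w_0^2\varrho^{1/2}\big)^m\Big(\frac{1-2\eta}{1+\eta}\Big)^n\Big]^{1/\nu}.
$$

Insert this in (10) and use (6). None of $\nu,\eta,N,z_0$ depends on the demand. ∎

### 3.4 Impact of Network Structure and Market Demand on BWE

We now state the main result, in terms of the indices (1).

**Proposition 2 (three regimes).** *Under Assumptions T and D, let $v$ be a firm in layer $n$. Each hypothesis below is imposed on all firms $u\preceq v$.*

*(i) **Explosive regime.** Suppose that $A_u\ge A>1$. For every $K>0$ and $0<\lambda<A^{\alpha'}$ there is $n_0$ such that, if $n\ge n_0$, some firm $u\preceq v$ has*

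$$
\mathrm{CV}_u^2>K\lambda^{l(u)} .
$$

*(ii) **Self-sustained regime.** Suppose that $A_u\le A<1<B\le B_u$. There are $C$ and $n_0$ such that, if $n\ge n_0$, then $\mathrm{CV}_v\le C$, and some firm $u\preceq v$ with $l(u)\ge n/C$ has*

$$
\mathrm{CV}_u^2\ge z_u\ge 1/C .
$$

*The constant $C$ depends only on $A,B,\alpha,w_0,L_0,P$.*

*(iii) **Damped regime.** Suppose that $B_u\le B<1$. Then $\mathrm{CV}_v\le B^n\,\mathrm{CV}_0$.*

*The depth $n_0$ may depend on the stated constants and on the demand, but not otherwise on the tree.*

*Proof.* We use Lemmas 2 and 3, which are proved next.

**(iii)** The customers of a firm $u$ are independent, so Lemma 1 gives

$$
\mathrm{CV}_u^2\le\gamma_u^2\sum_{u'}w_{uu'}^2\mathrm{CV}_{u'}^2 .
$$

The claim follows by induction.

**(ii)** A firm has at most $1/w_0$ customers, so $\|w_u\|_p\le w_0^{1/\alpha-1/p}\|w_u\|_\alpha$ for $p<\alpha$. We can therefore fix $p\in(2,\alpha)$ such that $\beta_u\|w_u\|_p\le(1+A)/2$ for all $u$.

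Let $M_l$ now denote the largest $p$-th moment of an order in layer $l$. Lemma 2 with small $\delta$ gives $M_l\le\rho M_{l-1}+C_1$, where $\rho<1$ and $C_1$ depend only on $A,\alpha,w_0,L_0,P$. Hence

$$
M_n\le\rho^nM_0+\frac{C_1}{1-\rho}.
$$

This proves the upper bound once $\rho^nM_0\le1$.

Next take $z_0$ and $C_0$ from Proposition 1 with $B'=(1+B)/2$. Enlarge $C$ so that $C>\max\{1,\ 1/z_0,\ C_0/\log B'\}$. Suppose that $z_u<1/C$ for all $u\preceq v$ with $l(u)\ge n/C$. Proposition 1 with $m=\lceil n/C\rceil$ then gives

$$
\mathrm{CV}_v\ge c\,e^{-C_0}\big(B'e^{-C_0/C}\big)^n .
$$

The right side tends to infinity, which contradicts the upper bound for large $n$.

**(i)** The idea is that a large order from one market grows as it travels upstream unless excess inventory absorbs it. Mean flow is conserved, so enough inventory must be present, and only volatile orders can create it.

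By (2),

$$
y_u(0)=[\beta_ud_u(0)-H_u]^+,\qquad H_u:=X_u(-1)+a_ud_u(-P)\ge0. \tag{14}
$$

The variable $H_u$ depends only on innovations before period 0.

Let $b_{uu'}$ be any numbers with $0<b_{uu'}\le\beta_uw_{uu'}$. For a market $i$, let $i=u_0,u_1,\dots,u_n=v$ be its path, and put

$$
g_l(i)=\prod_{j=1}^lb_{u_ju_{j-1}},\qquad \Theta_i=\sum_{l=1}^n\frac{H_{u_l}}{g_l(i)} .
$$

For nonnegative numbers we have $[\sum_jx_j-H]^+\ge\sum_j[x_j-H]^+$. Applying this to (14) in each layer gives

$$
y_v(0)\ge\sum_ig_n(i)\,[y_i(0)-\Theta_i]^+ . \tag{15}
$$

The function $\psi(x)=\mathbb E[\mu+\epsilon-x]^+$ is positive, decreasing and convex. We have $y_i(0)\ge\mu+\epsilon_i(0)+V_i$, where $V_i=\sum_{j\ge1}\varphi_j\epsilon_i(-j)$ is centered. The pair $(V_i,\Theta_i)$ is independent of $\epsilon_i(0)$. Taking expectations in (15) and using Jensen's inequality gives

$$
1\ge\sum_ig_n(i)\,\psi(\mathbb E\Theta_i). \tag{16}
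$$

We take $b_{uu'}=\beta_uw_{uu'}A/A_u$, so that $\|b_u\|_\alpha=A$ for every firm.

Suppose that $\mathrm{CV}_u^2\le K\lambda^{l(u)}$ for all firms $u\preceq v$. We show that $n$ is then bounded. Choose $\lambda_1$ with $\max\{1,\lambda\}<\lambda_1<A^{\alpha'}$. If $\alpha<\infty$, require also $\lambda_1\ge A$. By Lemma 3, there is $C_2\ge1$, independent of $n$, such that

$$
\mathbb EH_u\le C_2\lambda_1^{l(u)}\qquad\text{for all firms }u\preceq v.
$$

*Case $\alpha=\infty$.* Starting from $v$, move to the largest customer at each step. This leads to a market $i$ with $g_l(i)=A^l$ for all $l$. For this market, $\mathbb E\Theta_i\le C_3:=C_2\sum_{l\ge1}(\lambda_1/A)^l<\infty$. Then (16) gives $A^n\psi(C_3)\le1$, which bounds $n$.

*Case $\alpha<\infty$.* Every $b_{uu'}$ is at most $A\le\lambda_1$, so $g_n(i)/g_l(i)\le\lambda_1^{n-l}$. Therefore

$$
\mathbb E\Theta_i\le \frac{C_2\,n\,\lambda_1^n}{g_n(i)},
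$$

and the right side is at least 1. For $p>\alpha$ and $x\ge1$, Assumption D gives $\psi(x)\ge x\,\mathbb P(\epsilon>2x-\mu)\ge c_px^{1-p}$. Also $\|b_u\|_p\ge w_0^{1/\alpha-1/p}A$. Thus (16) yields

$$
1\ge c_p(C_2n\lambda_1^n)^{1-p}\sum_ig_n(i)^p\ge c_p(C_2n)^{1-p}\Big[\frac{(w_0^{1/\alpha-1/p}A)^p}{\lambda_1^{p-1}}\Big]^n .
$$

As $p\downarrow\alpha$, the bracket tends to $A^\alpha/\lambda_1^{\alpha-1}>1$. Fixing $p$ close to $\alpha$ again bounds $n$. ∎

**Lemma 2.** *For $p\in(2,\alpha)$ and $\delta>0$ there is a constant $C(p,\delta)$ such that every firm satisfies*

$$
\mathbb Ey_v^p\le\beta_v^p\Big[(1+\delta)\sum_uw_{vu}^p\,\mathbb Ey_u^p+C(p,\delta)\Big].
$$

*Proof.* Let $\delta_1\in(0,1)$. There are constants $C',C''$, depending only on $p$ and $\delta_1$, such that for all $x,r\ge0$,

$$
(x+r)^{p-1}\le(1+\delta_1)x^{p-1}+C'r^{p-1},\qquad C'x^{p-1}\le\delta_1x^p+C'' .
$$

Write $d_v^p=\sum_uw_{vu}y_u\,d_v^{p-1}$. In the term for $u$, apply the first inequality with $x=w_{vu}y_u$ and $r=d_v-x$. Here $r\le d_v$ is independent of $y_u$, and $\mathbb Ey_u=1$. Hence

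$$
\mathbb Ed_v^p\le(1+\delta_1)\sum_uw_{vu}^p\mathbb Ey_u^p+C'\,\mathbb Ed_v^{p-1}\le(1+\delta_1)\sum_uw_{vu}^p\mathbb Ey_u^p+\delta_1\mathbb Ed_v^p+C''.
$$

All these moments are finite by Lemma 1. Choose $\delta_1$ with $(1+\delta_1)/(1-\delta_1)\le1+\delta$, rearrange, and use $y_v\le\beta_vd_v$. ∎

**Lemma 3.** *There is a constant $C$, depending only on $L_0$ and the demand, such that the variables in (14) satisfy*

$$
\mathbb EH_v\le C\,l(v)^3\max_{u\preceq v}\,(1+\mathrm{CV}_u^2).
$$

*Proof.* Let $D_v(t)=\sum_i\pi_{vi}y_i(t)$ be the market demand below $v$, and write $D_v(s,t]=\sum_{r=s+1}^tD_v(r)$. Define echelon inventories by $I_i=0$ for markets and, for firms,

$$
J_v=a_vW_v+\sum_uw_{vu}I_u,\qquad I_v=X_v+J_v .
$$

All terms are nonnegative, so $H_v\le I_v(-1)$. Induction on the layer, using (2), gives

$$
J_v(t)-J_v(t-1)=\xi_v(t)-D_v(t),\qquad I_v(t)-I_v(t-1)=y_v(t)-D_v(t).
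$$

Therefore (3) becomes

$$
I_v(t)=\sup_{s\le t}\big(J_v(s)-D_v(s,t]\big). \tag{17}
$$

We divide the negative drift in (17) among the layers. Let $\delta_l=1/(2l^2)$, so that $\sum_l\delta_l<1$. For a firm $u$, put

$$
Q_u(t)=\sup_{s\le t}\big(a_uW_u(s)-\delta_{l(u)}D_u(s,t]\big).
$$

Then $a_uW_u(t)\le Q_u(t)$, and $Q_u(s)\le Q_u(t)+\delta_{l(u)}D_u(s,t]$ for $s\le t$. We claim that

$$
I_v(t)\le\sum_{\text{firms }u\preceq v}\pi_{vu}Q_u(t). \tag{18}
$$

In each layer below $v$, the sum of $\pi_{vu}D_u$ equals $D_v$. So if (18) holds for the customers of $v$, then for $s\le t$,

$$
J_v(s)\le\sum_u\pi_{vu}Q_u(s)\le\sum_u\pi_{vu}Q_u(t)+D_v(s,t],
$$

where the sums are over all firms $u\preceq v$. Now (17) gives (18) for $v$.

It remains to bound $\mathbb EQ_u(0)$. With $l=l(u)$,

$$
Q_u(0)\le\sum_{s\ge0}\big[a_uW_u(-s)-\delta_ls/4\big]^++\delta_l\sum_i\pi_{ui}U_i,\qquad U_i:=\sup_{s\ge0}\big(s/4-D_i(-s,0]\big).
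$$

For $x\ge0$ we have $\sum_{s\ge0}[x-\delta_ls/4]^+\le x+2x^2/\delta_l$. By stationarity, the first sum has mean at most $L_0+4l^2L_0^2\,\mathbb Ed_u^2$.

To see that $\mathbb EU_i<\infty$, fix $p\in(2,\alpha)$. Write $D_i(-s,0]-s=\sum_{r\le0}\Delta_r$, where $\Delta_r$ is the martingale difference obtained by revealing $\epsilon_i(r)$. The positive part is 1-Lipschitz, so

$$
\|\Delta_r\|_{L^p}\le2\|\epsilon\|_{L^p}\,b_r,\qquad b_r=\sum_{-s<t\le0,\ t\ge r}|\varphi_{t-r}| .
$$

Here $b_r\le\bar\varphi$ and $\sum_rb_r=s\bar\varphi$. Burkholder's inequality, in the form $\|\sum\Delta_r\|_{L^p}^2\le C_p\sum\|\Delta_r\|_{L^p}^2$, and Markov's inequality give $\mathbb P(D_i(-s,0]<s/2)=O(s^{-p/2})$. Demand is nonnegative, so grouping the values $2^j\le s<2^{j+1}$ yields

$$
\mathbb EU_i\le\sum_{j\ge0}2^{j-1}\,\mathbb P\big(D_i(-2^j,0]<2^{j-1}\big)<\infty .
$$

Thus $\mathbb EQ_u(0)\le Cl^2\,\mathbb Ed_u^2$. By convexity, $\mathbb Ed_u^2$ is at most the largest value of $1+\mathrm{CV}^2$ among the customers of $u$. Summing (18) over the layers finishes the proof. ∎

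**Remark 1.** In regime (ii), the total market demand below $v$ has coefficient of variation at most $(1-w_0)^{n/2}\mathrm{CV}_0$. The lower bound $1/C$ for orders depends neither on $n$ nor on the variance or autocorrelation of demand. Calmer markets can therefore postpone the volatility to higher layers, but they cannot remove it.

For identical firms, the two thresholds determine the upper growth rate for all parameter values.

**Proposition 3.** *Suppose that all firms have the same lead time and the same share vector. Denote their common parameters by $\beta,\gamma,\sigma,A,B$, and the coefficient of variation in layer $n$ by $\mathrm{CV}_n$. Then*

$$
\limsup_{n\to\infty}\mathrm{CV}_n^{1/n}=\begin{cases}A^{\alpha'/2},&A>1,\\ 1,&A\le1\le B,\\ B,&B<1.\end{cases}\tag{19}
$$

*In the last case the limit exists. If every firm has $k\ge2$ equal customers, then*

$$
\limsup_{n\to\infty}(\Phi_1\cdots\Phi_n)^{1/n}=\operatorname{median}\big\{\beta^{\alpha'/2},\ \sqrt k,\ \gamma\big\}. \tag{20}
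$$

*Proof.* Suppose first that $A\ge1$. For $p\in(2,\alpha)$, put $A(p)=\beta\|w\|_p\ge1$. Lemma 2 gives $\mathbb Ey^p=O\big(((1+\delta)A(p)^p)^n\big)$ in layer $n$. Since $\mathbb Ey=1$, Hölder's inequality gives $\mathbb Ey^2\le(\mathbb Ey^p)^{1/(p-1)}$. Letting $\delta\downarrow0$ and $p\uparrow\alpha$ shows that the left side of (19) is at most $A^{\alpha'/2}$. For $A>1$, Proposition 2(i) gives the matching lower bound.

If $A<1$, the moment bound in the proof of Proposition 2(ii) shows that $\mathrm{CV}_n$ is bounded. That bound does not use $B$. So the left side of (19) is at most 1 whenever $A\le1$.

If $\mathrm{CV}_n\to0$, then the probability of ordering nothing tends to zero. Proposition 1 then applies for every $B'<B$ with a fixed $m$, and so

$$
\liminf_{n\to\infty}\mathrm{CV}_n^{1/n}\ge B .
$$

For $B\ge1$ this excludes exponential decay, which proves the middle case. For $B<1$ it combines with Proposition 2(iii) to prove the last case.

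Finally, in a tree of height $n$ with total mean flow 1, the total order of layer $l$ has standard deviation $\sigma^{n-l}\mathrm{CV}_l$. This is positive because (15) shows that orders are unbounded. Hence $\Phi_1\cdots\Phi_n=\sigma^{-n}\mathrm{CV}_n/\mathrm{CV}_0$. For equal shares,

$$
\sigma=k^{-1/2},\qquad A^{\alpha'}=\beta^{\alpha'}/k,\qquad B=\gamma/\sqrt k,
$$

and (20) follows from (19). ∎

**Remark 2.** With equal shares, the rate $\gamma=1+2L/P$ of the linear model is correct if and only if $k\ge\gamma^2$. These are exactly the trees in which pooling already offsets the linear amplification.

We next consider link density. Take identical firms and $k^n$ markets of equal size, where $k\ge2$, and give layer $l$ the width $k^{n-l}$. In the *tree*, each firm has $k$ customers of its own. In the *dense network*, each node divides its order equally among all firms of the next layer.

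If returns are allowed, the top firm places the same orders in the two networks. In both cases its orders are the average market demand passed through $n$ identical linear filters.

**Proposition 4.** *Under Assumption D and without returns, there is $c>0$ such that, for all large $n$, the top firm of the dense network satisfies*

$$
1+\mathrm{CV}^2\ge\frac cn\Big(\frac{\beta}{\sqrt k}\Big)^n .
$$

*Consequently, if $\beta^{\alpha'}<k<\beta^2$, the coefficient of variation of the top firm is bounded in the tree and grows exponentially in the dense network.*

*Proof.* Let $M=k^n$, and let $\bar d$ be the average market demand in period 0. All firms in one layer of the dense network face the same demand. Iterating (14) shows that the top order is

$$
y=\beta^n[\bar d-\Theta]^+,
$$

where $\Theta\ge0$ depends only on earlier periods.

Choose a nonzero $C^1$ function $\omega\ge0$ supported in a compact interval on which $f>0$. Put $\tau=\omega/f$ and $\chi_1=-\omega'/f$ on this interval, and set both to zero elsewhere. Both functions are bounded, and $\mathbb E\chi_1(\epsilon)=0$. For locally Lipschitz $g$,

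$$
\mathbb E[\tau(\epsilon)g'(\epsilon)]=\mathbb E[\chi_1(\epsilon)g(\epsilon)].
$$

Apply this identity to $y^2$ in each variable $\epsilon_i(0)$ and sum over $i$. This gives

$$
2\beta^n\,\mathbb E[y\,T]=\mathbb E[y^2S], \tag{21}
$$

where

$$
T=\frac1M\sum_i\tau(\epsilon_i(0))\mathbf 1\{y_i(0)>0\},\qquad S=\sum_i\chi_1(\epsilon_i(0)).
$$

If the interval is chosen far enough to the right, then $t_0:=\mathbb ET>0$, and $t_0$ does not depend on $n$.

By Hoeffding's inequality, the event $\{T<t_0/2\}\cup\{S>n\sqrt M\}$ has probability $O(e^{-c'n^2})$ for some $c'>0$. For fixed $p\in(2,\alpha)$ we have $\|y\|_{L^p}=O(\beta^n)$. Also $T=O(1)$ and $|S|=O(M)$. By Hölder's inequality, this event therefore contributes $o(1)$ to $\mathbb Ey=1$ and to each side of (21). It follows that

$$
(1-o(1))\,t_0\beta^n\le n\sqrt M\,\mathbb Ey^2+o(1),
$$

which is the stated bound. In the tree, $k>\beta^{\alpha'}$ means $A<1$, and $k<\beta^2$ implies $B>1$. So Proposition 2(ii) applies. ∎

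## 4. Numerical Examples

The following values are obtained from the formulas above. No simulation is involved. We take Gaussian innovations and identical firms with $L=P$, as in one of the experiments of Yü et al. (2022). Then $\beta=2$ and $\gamma=3$. With returns, the coefficient of variation has growth rate $B$.

| Customer shares | $A$ | $B$ | Rate (19) | Regime without returns |
|---|---|---|---|---|
| 0.6, 0.1, 0.1, 0.1, 0.1 | 1.20 | 1.90 | 1.10 | Explosive |
| 0.45, 0.45, 0.1 | 0.90 | 1.93 | 1 | Self-sustained |
| 3 equal | 0.67 | 1.73 | 1 | Self-sustained |
| 8 equal | 0.25 | 1.06 | 1 | Self-sustained |
| 10 equal | 0.20 | 0.95 | 0.95 | Damped |

The first two rows show that the linear model can rank networks in the wrong order. The second network has the higher Herfindahl index, so it is worse when returns are allowed. Without returns it is bounded, whereas the first is explosive because one customer takes more than the fraction $P/(P+L)=1/2$ of sales.

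The third row shows the roles of demand and of link density. With Student innovations with 2.5 degrees of freedom, $A=2\cdot3^{-0.6}\approx1.03$, so the same tree becomes explosive. With Gaussian innovations and dense links, Proposition 4 gives $1+\mathrm{CV}^2\ge cn^{-1}(2/\sqrt3)^n$.

## 5. Conclusions

When returns are forbidden, network structure affects the BWE even if all markets follow the same stationary process. For the trees and demands considered here, there are two thresholds. The Herfindahl index decides whether relative volatility dies out. The $\ell^\alpha$ norm of the customer shares, which is the largest share for light-tailed demand, decides whether it explodes. Between the two thresholds, the ordering policy sustains bounded fluctuations although the market shocks average out.

The results have limits. They are asymptotic in depth, and they assume independent markets and a common forecast window. They do not classify trees whose firms lie on different sides of a threshold. In the self-sustained regime, the lower bound is proved for some layer between $n/C$ and $n$, not for every layer. The first two rates in (19) are upper limits, and we have not shown that they are limits. Finally, Proposition 4 shows that reconvergent paths can destroy boundedness, and the exact threshold for such networks remains open.
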